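# Exact Minimax Risk in Joint Latent Space Models for Networks with Node Variables of Any Dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a joint latent space model, one set of latent positions generates both a network on $n$ nodes and $q$ variables at each node. Zhang et al. (2022) found the order of the minimax error for the parameter matrix when the network is dense and $q=O(n)$. We determine the local minimax risk, including its leading constant, and attain it by convex programming and linear algebra. The expected degree, of order $d$, may diverge arbitrarily slowly. For Gaussian node variables, neither $q$ nor the loading matrix $B$ is restricted. The information these variables carry about a position is $S\{S+(q/n)\Sigma^{-1}\}^{-1}S$, where $S=BB^T$ and $\Sigma$ is the covariance of the positions. They therefore remove a nonvanishing fraction of the risk if and only if $\|B\|^2\gtrsim d+(dq/n)^{1/2}$. We also obtain the exact constant for binary and other exponential-family variables with strong loadings.

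*Some key words*: High-dimensional data; Latent space models; Local minimax risk; Network analysis.

## 1. INTRODUCTION

Networks are often recorded together with many measurements on each node, such as the profile of a user or the word counts of an article. Latent space models (Hoff et al., 2002) explain the edges through unobserved positions. When the same positions drive the measurements, one wants to know how accurately the model can be estimated and how much the measurements contribute.

Zhang et al. (2022) studied these questions by coupling the inner-product model of Ma et al. (2020) with a generalized factor model. Their Theorem 1 bounds the root mean squared error of the parameter matrix by a multiple of $n^{-1/2}$, with a lower bound of the same order when $q=O(n)$. The constants are unspecified, the bounds separate as the network becomes sparse, and the estimator is a global minimizer of a nonconvex criterion. Their Theorem 2 shows that Gaussian variables with strong loadings improve a particular network estimator when $q>Cn$.

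Later work has added distribution theory. For a network alone, Li et al. (2023) proved asymptotic normality of the maximum likelihood estimator for polynomially growing degrees; see also Tian et al. (2026). Li et al. (2025) developed inference for factor models with network-linked observations. Closest to this paper are Lee & Xie (2026) and Chen et al. (2026). Lee & Xie treat generalized random dot product graphs with Gaussian variables, $q=O(n)$ and degrees exceeding $\log n$ in order. They obtain a normal limit at each node, with precision equal to the network information plus $BB^T$. Chen et al. treat a linear model by weighted least squares. They give a minimax reconstruction rate up to constants and, for loadings of full rank, an upper bound on the error of the positions. To our knowledge, neither the exact minimax risk of the joint model nor the information in weak loadings of arbitrary dimension has been determined.

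This paper makes two contributions. On the methodological side, we compress the node variables to $k$ numbers per node by cross-fitting, where $k$ is the latent dimension, and merge these with an efficient network estimate. The procedure has no weight to tune and needs no knowledge of the loadings.

On the theoretical side, we prove upper and lower bounds with the same leading constant. For Gaussian variables they hold for every $q$ and every $B$, including loadings that are strong in some directions and weak or zero in others. The bounds show that the information $BB^T$ is in general unattainable and identify the matrix that replaces it. A scalar version of this matrix, $\|B\|^4/(\|B\|^2+q/n)$, is known from two-class label recovery in Gaussian mixtures (Ndaoud, 2022) and contextual block models (Abbe et al., 2022); see also Deshpande et al. (2018). Here it appears in matrix form, for continuous positions, and determines the exact risk.

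## 2. PROPOSED METHOD

### 2.1. *Joint Latent Space Model*

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli$(p_{ij})$ variables, where

$$\operatorname{logit}p_{ij}=\Theta^A_{ij}=\log\rho+a_i+a_j+z_i^Tz_j\qquad(1\le i,j\le n).\tag{1}$$

Here $z_i\in\mathbb R^k$, and $\rho\in(0,1]$ sets the degree scale $d=n\rho$. Independently of $A$, the matrix $Y\in\mathbb R^{n\times q}$ has independent entries with densities $\exp\{y\Theta^Y_{ij}-f_Y(\Theta^Y_{ij})\}$ relative to a fixed measure, where

$$\Theta^Y=1_n\gamma^T+ZB.\tag{2}$$

The matrix $Z$ has rows $z_i^T$, and $B$ has columns $b_j$. This is the model of Zhang et al. (2022), with $\alpha_i=a_i+(\log\rho)/2$. The *Gaussian case* is $Y_{ij}\sim N(\Theta^Y_{ij},1)$.

Put $\Theta=[\Theta^A,\Theta^Y]$, $P=(p_{ij})$, $v_{ij}=p_{ij}(1-p_{ij})$, $f_A(t)=\log(1+e^t)$ and $J=I-1_n1_n^T/n$. Define the column vectors $x_i=(a_i,z_i)$, $h_i=(1,z_i)$ and $\beta_j=(\gamma_j,b_j)$. The matrices $X$, $H$ and $Y$ have rows $x_i^T$, $h_i^T$ and $Y_i^T$. Let

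$$\Sigma=Z^TZ/n,\qquad \Sigma_+=\operatorname{diag}(1,\Sigma),\qquad S=BB^T,\qquad F_i=\sum_{j=1}^n v_{ij}h_jh_j^T .$$

An accent on any of these symbols denotes its plug-in version. A superscript $z$ selects the last $k$ coordinates, or the lower right $k\times k$ block of a $(k+1)\times(k+1)$ matrix. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 2.2. *Estimation*

The algorithms take as inputs $k$, $\rho$ and the bound $M$ of Assumption 1 below. Put $M_0=2M+M^2$. Solutions that are not unique are taken with minimum norm.

*Algorithm* 1. Network estimate.

1. Form $A'$ by deleting all edges at nodes of degree above $20e^{M_0}d$.
2. Let $\check\Theta$ minimize $\sum_{i,j}\{f_A(\theta_{ij})-A'_{ij}\theta_{ij}\}+d^{5/8}\|\theta\|_*$ over symmetric $\theta$ with $|\theta_{ij}-\log\rho|\le M_0$. Let $\check Z\check Z^T$ be a best positive semidefinite approximation of rank at most $k$ to $J\check\Theta J$, and let $\check a=\{I-1_n1_n^T/(2n)\}(\check\Theta1_n/n-1_n\log\rho)$. Project each $\check x_i$ onto the ball of radius $M$.
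3. Let $\tilde x_i$ minimize $\sum_j\{f_A(\log\rho+\check a_j+\check h_j^Tx)-A'_{ij}\check h_j^Tx\}$ over $\|x\|\le M$.
4. With $\circ$ the entrywise product, solve
$$\mathcal I(U):=\{\tilde v\circ(U\tilde H^T+\tilde HU^T)\}\tilde H=(A'-\tilde P)\tilde H .$$
Return $\bar X=\tilde X+U$ and the matrices $\tilde F_i$.

The convex start adapts that of Ma et al. (2020). One-step corrections for networks appear in Xie & Xu (2023) and Tian et al. (2024). The next algorithm uses sample splitting in the manner of Schick (1986).

*Algorithm* 2. Gaussian node variables.

Assign the nodes independently and uniformly to $m=\lceil\log d\rceil$ folds, and put $\hat\gamma=Y^T1_n/n$. For each fold:

1. Using only nodes outside the fold, compute the $q\times k$ sample covariance of $Y_i$ and $\bar z_i$. Let $Q$ be an orthonormal basis of its column space.
2. Within the fold, regress $y_i=Q^TY_i$ on $\bar h_i$, obtaining coefficients $\hat G_+=(\hat G_0,\hat G)$.
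3. For each $i$ in the fold, let $\hat x_i$ minimize, over $x=(a,z)$,
$$(x-\bar x_i)^T\tilde F_i(x-\bar x_i)+\|y_i-\hat G_0-\hat Gz\|^2 .$$
Estimate row $i$ of $\Theta^Y$ by $(I-QQ^T)\hat\gamma+Q\hat G_+\hat h_i$.

*Algorithm* 3. Exponential-family node variables.

1. Project $\bar z_i$ onto the ball of radius $2M$, obtaining $z_i^\circ$.
2. Let $\hat\beta_j$ minimize $\sum_i\{f_Y(\beta^Th_i^\circ)-Y_{ij}\beta^Th_i^\circ\}$ over $\|\beta\|\le2M$.
3. Let $\hat x_i$ minimize, over $x=(a,z)$ with $\|z\|\le2M$,
$$\tfrac12(x-\bar x_i)^T\tilde F_i(x-\bar x_i)+\sum_j\{f_Y(\hat\gamma_j+\hat b_j^Tz)-Y_{ij}\hat b_j^Tz\}.$$
Put $\hat\Theta^Y_{ij}=\hat\beta_j^T\hat h_i$.

In both cases $\hat\Theta^A$ is computed from (1), and we finish with a *truncation*. The entries of $\hat\Theta^A$ are clipped to $\log\rho\pm8M^2$, and $\hat Z$ is centred and projected onto the Frobenius ball of radius $2Mn^{1/2}$. In Algorithm 2, $\hat\Theta^Y$ is also projected onto the Frobenius ball with centre $Y$ and radius $2(nq)^{1/2}$.

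## 3. THEORETICAL RESULTS

We consider the losses

$$\ell_A=\|\hat\Theta^A-\Theta^A\|_F^2,\qquad \ell_Y=\|\hat\Theta^Y-\Theta^Y\|_F^2,\qquad \ell_Z=\min_{O^TO=I}\|\hat ZO-Z\|_F^2 .$$

Theorem 1 of Zhang et al. (2022) concerns $\|\hat\Theta-\Theta\|_F=(\ell_A+\ell_Y)^{1/2}$. Our limits hold along every sequence of models satisfying the stated assumptions, and are therefore uniform over such models.

*Assumption* 1. The numbers $k$ and $M\ge1$ are fixed, $d\to\infty$, $\max_i\|x_i\|\le M$, $JZ=Z$ and $\Sigma\succeq I/M$.

For Gaussian variables, define

$$\Gamma=S\{S+(q/n)\Sigma^{-1}\}^{-1}S,\qquad V_i=\{F_i+\operatorname{diag}(0,\Gamma)\}^{-1},\tag{3}$$

$$R_A=2n\sum_i\operatorname{tr}(\Sigma_+V_i),\qquad R_Z=\sum_i\operatorname{tr}V_i^z,\tag{4}$$

$$R_Y=q+n\operatorname{tr}\{\Sigma(S-\Gamma)\}+\sum_i\operatorname{tr}(\Gamma V_i^z).\tag{5}$$

Since $F_i$ has eigenvalues of order $d$, we have $R_A\asymp n^2/d$. Also $q\le R_Y\le(k+1)q+kn$. Hence $R_A+R_Y\asymp n^2/d+q$.

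Let $\epsilon=d^{-1/5}$. The neighbourhood $\mathcal N$ of a given parameter consists of all $(X',\gamma',B')$ such that

$$JZ'=Z',\qquad \max_i\|x_i'-x_i\|\le\epsilon,\qquad B'B'^T=TST^T\ \text{ for some }T\text{ with }\|T-I\|\le\epsilon .$$

It localizes the positions and the strength of the loadings, but not the intercepts or the orientation of the loadings in $\mathbb R^q$.

**THEOREM 1.** *Consider the Gaussian case under Assumption 1, with $q\ge1$, $\gamma$ and $B$ arbitrary. Let $(\tau_A,\tau_Y,\tau_Z)=(n^2/d,\ n+q,\ n/d)$. For each $\bullet\in\{A,Y,Z\}$, Algorithm 2 satisfies*

$$\mathbb E\ell_\bullet\le R_\bullet+o(\tau_\bullet).\tag{6}$$

*Moreover, with infima over all estimators, randomized or not,*

$$\inf\sup_{\mathcal N}\mathbb E\ell_\bullet=R_\bullet+o(\tau_\bullet),\tag{7}$$

$$\inf\sup_{\mathcal N}\mathbb E\|\hat\Theta-\Theta\|_F^2=\{1+o(1)\}(R_A+R_Y).\tag{8}$$

The proof is in Sections A, B and D of the Supplementary Material. For comparison, the square of the upper bound of Zhang et al. (2022) on $\mathbb E\|\hat\Theta-\Theta\|_F$ is of order at least $(n+q)/\rho^2$ here. The risk in (8) has order $n/\rho+q$, its constant is explicit, and the lower bound needs no restriction on $q$.

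We have $0\preceq S-\Gamma\preceq(q/n)\Sigma^{-1}$. Thus $\Gamma$ can be replaced by $S$ in $V_i$ when $q=o(nd)$, which agrees in form with the covariance of Lee & Xie (2026). Beyond this range the difference can be decisive. Suppose that $k=1$ and $d\ll\|B\|^2\ll(dq/n)^{1/2}$. Known loadings would give a position risk of $o(n/d)$, yet by (7) no estimator improves, to first order, on the network-only minimax risk.

We next treat non-Gaussian variables, under conditions corresponding to Assumptions 2 and 5 of Zhang et al. (2022).

*Assumption* 2. The cumulant function $f_Y$ is finite on $\mathbb R$ with $f_Y''>0$. Moreover, $\max_j\|\beta_j\|\le M$ and $S\succeq qI/M$.

This covers Bernoulli and Poisson variables. Put $w_{ij}=f_Y''(\Theta^Y_{ij})$, $\Gamma_i=\sum_jw_{ij}b_jb_j^T$ and $F_j^Y=\sum_iw_{ij}h_ih_i^T$.

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold. Define $V_i$, $R_A$ and $R_Z$ with $\Gamma_i$ in place of $\Gamma$, and let*

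$$R_Y=n\sum_j\operatorname{tr}\{\Sigma_+(F_j^Y)^{-1}\}+\sum_i\operatorname{tr}(SV_i^z),\qquad \tau_Y=nq/d .$$

*In $\mathcal N$, replace the condition on $B'$ by $\max_j\|\beta_j'-\beta_j\|\le\epsilon$. Then, for every $q$, Algorithm 3 satisfies (6), and (7) holds. If $q=O(n)$ or $d\asymp n$, then (8) also holds.*

The proof is in Sections C and D of the Supplementary Material.

The theorems decide when node variables help. Let $R_A^{\rm net}$ and $R_Z^{\rm net}$ be the values of (4) at $\Gamma=0$. These are the first-order local minimax risks from the network alone. Indeed, Theorem 1 applies with $B=0$, and Algorithm 2 can then be run on simulated noise.

**PROPOSITION 1.** *Let $\bullet\in\{A,Z\}$. In the setting of Theorem 1,*

$$1-\frac{R_\bullet}{R_\bullet^{\rm net}}\asymp\min\left\{1,\ \frac{\|B\|^4}{d(\|B\|^2+q/n)}\right\}.$$

*Thus the relative reduction in minimax risk is bounded away from zero if and only if $\|B\|^2\gtrsim d+(dq/n)^{1/2}$. In the setting of Theorem 2 the left side has order $\min(1,q/d)$, and the condition becomes $q\gtrsim d$.*

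The proof is in Section E. With strong loadings, the number of variables therefore needs only to be comparable to the degree, which may be far smaller than $n$.

*Remark* 1. Joint likelihood fitting need not attain (8), whatever weight it gives to $Y$. In the Gaussian case, a solution of problem (9) of Zhang et al. (2022) with $\hat Z$ of full rank has $\hat\Theta^Y=\hat\Pi Y$, where $\hat\Pi$ is an orthogonal projector of rank $k+1$. With $\xi=Y-\Theta^Y$,

$$\ell_Y\ge\|\hat\Pi\xi\|_F^2\ge(k+1)\lambda_{\min}(\xi\xi^T).$$

The right side has mean $\{1-o(1)\}(k+1)q$ when $q/n\to\infty$. If $q\gg n^2/d$ and $\|B\|^2=o(q/n)$, then $R_A+R_Y\sim q$, so that fit loses a factor of at least $k+1$.

## 4. DISCUSSION

Node variables act through the matrix $\Gamma$, which discounts each latent direction by the cost of learning its loadings. This gives both the exact risk and the threshold at which the variables become useful.

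The exact constants require a fixed $k$ and bounded, well-conditioned positions, which the nonasymptotic upper bound of Zhang et al. (2022) does not. When $R_Z=o(n/d)$, we show that the position risk is negligible relative to the network-only risk, but do not find its leading term. Weak loadings are treated only for Gaussian variables with known variance. Growing $k$, weak loadings in binary data and finite-sample performance remain to be studied.

## SUPPLEMENTARY MATERIAL

### A. *Conventions and the network estimate*

Constants $c,C$ depend only on $k$, $M$ and $f_Y$, and $d$ is taken large. Put $\delta=d^{-3/8}$, so that $\delta^2=o(d^{-1/2})$. For positive semidefinite matrices, $L\simeq L'$ means $\{1-o(1)\}L'\preceq L\preceq\{1+o(1)\}L'$.

In Sections A–C we work on the event $\mathcal E$ of Lemma 1, and moments of estimators and remainders include its indicator. For a random array, $r_i=o_2(t)$ means that the average over $i$ of $\mathbb E\|r_i\|^2$ is $o(t^2)$. The Cauchy–Schwarz inequality gives the following product rule.

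**(P)** Suppose $r_i=r_i'+o_2(t)$, where the average of $\mathbb E\|r_i'\|^4$ is $O(t^4)$. If $\eta_i$ is bounded and $o_2(1)$, then $\eta_ir_i=o_2(t)$.

Let $s_i=\sum_{j\ne i}(A_{ij}-p_{ij})h_j$ and $\zeta_i=F_i^{-1}s_i$, and let $\zeta$ have rows $\zeta_i^T$. Since $v_{ij}\asymp\rho$, the eigenvalues of $F_i$ have order $d$. Independence of the edges gives, for deterministic matrices $L_i$,

$$\mathbb Es_is_i^T=F_i+O(\rho),\qquad \mathbb E\|s_i\|^4\le Cd^2,\qquad \mathbb E\Big\|\sum_iL_i\zeta_i\Big\|^2\le\frac{Cn}d\max_i\|L_i\|^2.\tag{S1}$$

The affine maps

$$g(a,z)=(a-\mu^TOz-\|\mu\|^2/2,\ Oz+\mu),\qquad O^TO=I,\tag{S2}$$

form a group and leave (1) unchanged.

**LEMMA 1.** *There are an event $\mathcal E$ of probability $1-O(n^{-3})$ and a map $g$ of the form (S2), both determined by $A$, with the following property. Replace $\bar x_i$ by $g(\bar x_i)$ and $\tilde F_i$ by $L^{-T}\tilde F_iL^{-1}$, where $L$ is the linear part of $g$. Then*

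$$\bar x_i=x_i+\zeta_i+o_2(d^{-1/2}),\qquad \tilde F_i=F_i+o_2(d).$$

*On $\mathcal E$ we also have $\|\mu\|\le C\delta$, $\|\bar X-X\|_F\le Cn^{1/2}\delta$ and $cdI\preceq\tilde F_i\preceq CdI$.*

*Proof. Step* 1. Let $d_1=n\max_{i\ne j}p_{ij}$, so that $cd\le d_1\le e^{M_0}d$. By Le et al. (2017, Theorem 1.1), the following holds with probability at least $1-n^{-3}$. If edges incident to any set of at most $10n/d_1$ nodes are deleted, leaving maximum degree $d_2$, the resulting adjacency matrix is within $C(d_1^{1/2}+d_2^{1/2})$ of $\mathbb EA$ in operator norm.

If $t=\lceil10n/d_1\rceil$ given nodes all have degree above $20d_1$, they meet at least $10d_1t$ edges. Chernoff's bound gives this probability at most $e^{-10d_1t}\le e^{-100n}$, which can be summed over all sets of nodes. Hence $E=A'-P$ satisfies $\|E\|\le Cd^{1/2}$ on an event $\mathcal E$ of the required probability.

Node $i$ loses an edge only if it or a neighbour exceeds the threshold. This has probability at most $Cde^{-cd}$, so by Cauchy–Schwarz the number of edges it loses has bounded second moment. Therefore $(EH)_i-s_i$ has bounded second moment. For any random $H'$ with $\|H'-H\|_F\le Cn^{1/2}\delta$, it follows that

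$$n^{-1}\sum_i\mathbb E\|(EH')_i-s_i\|^2\le Cd\delta^2.\tag{S3}$$

*Step* 2. Let $D=\check\Theta-\Theta^A$, and let $\Pi$ project onto the column space of $\Theta^A$, which has rank at most $k+2$. Strong convexity and $\|E\|\le d^{5/8}$ give

$$\begin{aligned}c\rho\|D\|_F^2&\le d^{5/8}(\|D\|_*+\|\Theta^A\|_*-\|\Theta^A+D\|_*)\\&\le2d^{5/8}\|D-(I-\Pi)D(I-\Pi)\|_*\le Cd^{5/8}\|D\|_F .\end{aligned}$$

Thus $\|D\|_F\le Cn\delta$. Lemma 5.4 of Tu et al. (2016) states that $\min_O\|\check ZO-Z\|_F\le C\|\check Z\check Z^T-ZZ^T\|_F/\sigma_{\min}(Z)$, and here $\|\check Z\check Z^T-ZZ^T\|_F\le2\|D\|_F$. The formula for $\check a$ returns $a$ when applied to $\Theta^A$. The algorithm is equivariant under rotations, so after one rotation we may assume $\|\check X-X\|_F\le Cn^{1/2}\delta$.

*Step* 3. Put $\Delta=X-\tilde X$. The objective defining $\tilde x_i$ has Hessian at least $cdI$, and its gradient at $x_i$ is $-(E\check H)_i+O(d\delta)$. Hence

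$$\|\Delta_i\|\le C\min\{1,\ \delta+\|(E\check H)_i\|/d\}.$$

With (S1) and (S3), this yields

$$\|\Delta\|_F\le Cn^{1/2}\delta,\qquad n^{-1}\sum_i\mathbb E\|\Delta_i\|^4\le C(\delta^4+d^{-2}+\delta^2/d)\le C\delta^4.\tag{S4}$$

In particular, $\tilde F_i$ has eigenvalues of order $d$, and $\|\tilde F_i-F_i\|\le Cd(\|\Delta_i\|+\delta)$.

*Step* 4. The self-adjoint operator $\mathcal I$ vanishes on $\mathcal K=\{\tilde HK:K^T=-K\}$. If $U\perp\mathcal K$, then $\tilde H^TU$ is symmetric, so $\|U\tilde H^T+\tilde HU^T\|_F^2\ge2\|U\tilde H^T\|_F^2$. Hence $\mathcal I\succeq cd$ on $\mathcal K^\perp$. The right side $(A'-\tilde P)\tilde H$ lies in $\mathcal K^\perp$ and has norm at most $Cdn^{1/2}\delta$. So the solution satisfies $\|U\|_F\le Cn^{1/2}\delta$.

By Taylor expansion, row $i$ of $(A'-\tilde P)\tilde H-\mathcal I(\Delta+\zeta)$ equals

$$\{(E\tilde H)_i-s_i\}+O\{d(\|\Delta_i\|^2+\delta^2)\}+(F_i-\tilde F_i)\zeta_i-\sum_j\tilde v_{ij}\tilde h_j\tilde h_i^T\zeta_j .$$

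The first three terms are $o_2(d^{1/2})$, by (S3), (S4) and (P) respectively. Without tildes, the last has second moment $O(\rho)$ by (S1). Restoring the tildes changes it by at most $Cd(\|\Delta_i\|+\delta)n^{-1/2}\|\zeta\|_F=o_2(d^{1/2})$. Therefore $U$ is the projection of $\Delta+\zeta$ onto $\mathcal K^\perp$, up to rows that are $o_2(d^{-1/2})$.

The projection of $\zeta$ onto $\mathcal K$ has norm at most $Cn^{-1/2}\|H^T\zeta\|_F+C\delta\|\zeta\|_F$, whose second moment is $o(n/d)$. The projection of $\Delta$ onto $\mathcal K$ is $\tilde HK$ with $\|K\|\le C\delta$. Consequently

$$\bar x_i=x_i+Kh_i+\zeta_i+o_2(d^{-1/2}),\qquad K=\begin{pmatrix}0&-\mu^T\\ \mu&K^z\end{pmatrix}.$$

The map (S2) with this $\mu$ and $O=\exp(K^z)$ sends $x_i$ to $x_i+Kh_i+O(\delta^2)$, and its linear part is $I+O(\delta)$. Applying its inverse proves the lemma. ∎

From now on we make the replacement in Lemma 1. Algorithm 2 is equivariant under it. So is Algorithm 3 if its constraint sets are moved accordingly; these sets remain convex and bounded, and contain balls of fixed radius about the true values. The losses are unchanged.

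Truncation does not increase $\ell_A$ or $\ell_Z$, and makes them $O(n^2)$ and $O(n)$. Write $\xi=Y-\mathbb EY$. In the Gaussian case truncation gives $\ell_Y\le8nq+2\|\xi\|_F^2$. It can increase $\ell_Y$ only if $\|\xi\|_F^2>4nq$, an event of probability at most $e^{-nq/2}$. Algorithm 3 always has $\ell_Y\le Cnq$. Thus events of probability $O(n^{-3})$ that are independent of $Y$ contribute $o(\tau_\bullet)$, and it suffices to study the untruncated estimators on $\mathcal E$.

Finally, with $\Delta$ now denoting $\hat X-X$, we have $\hat\Theta^A-\Theta^A=\Delta H^T+H\Delta^T+\Delta^z(\Delta^z)^T$. Suppose that

$$\mathbb E\|\Delta\|_F^2=O(n/d),\qquad \mathbb E\|H^T\Delta\|_F^2+\mathbb E\|\Delta^z\|_F^4=o(n^2/d).\tag{S5}$$

Expanding the square then gives

$$\mathbb E\ell_A\le2n\,\mathbb E\operatorname{tr}(\Delta\Sigma_+\Delta^T)+o(n^2/d),\qquad \mathbb E\ell_Z\le\mathbb E\|\Delta^z\|_F^2.\tag{S6}$$

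### B. *Upper bound in Theorem* 1

For $\Omega\succ0$ let $\Gamma(S,\Omega)=S(S+\Omega)^{-1}S$. Completing the square shows that, in the semidefinite order,

$$S-\Gamma(S,\Omega)=\min_L\{(I-L)S(I-L)^T+L\Omega L^T\}\preceq\Omega.\tag{S7}$$

The definition and (S7) show that $\Omega'\simeq\Omega$ implies

$$\Gamma(S,\Omega')\simeq\Gamma(S,\Omega),\qquad S-\Gamma(S,\Omega')\simeq S-\Gamma(S,\Omega).\tag{S8}$$

**LEMMA 2.** *Let $\tilde B=B+N$, where the columns of $N$ are independent centred Gaussian vectors with covariance $\Omega/q$, and $\Omega\simeq(q/n)\Sigma^{-1}$. Let $QQ^T$ project onto the row space of $\tilde B$, and put $\Gamma'=BQQ^TB^T$. Then, uniformly in $q$ and $B$,*

$$\mathbb E(S-\Gamma')\preceq\{1+o(1)\}(S-\Gamma),$$

*and $dI+\Gamma'\simeq dI+\Gamma$ with probability tending to one.*

*Proof.* Since $\tilde B(I-QQ^T)=0$, we have $S-\Gamma'\preceq(B-L\tilde B)(B-L\tilde B)^T$ for every $L$. Taking expectations and using (S7)–(S8) proves the first claim. If $q\le n$, both $S-\Gamma'$ and $S-\Gamma$ are therefore $O_p(1)=o_p(d)$, which proves the second.

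Suppose $q>n$, and put $\Lambda=S+\Omega$ and $D=(dI+\Gamma)^{-1/2}$. We have $\|\Lambda^{-1/2}B\|\le1$, and the columns of $\Lambda^{-1/2}N$ have covariance at most $I/q$. Hence

$$\Lambda^{-1/2}\tilde B\tilde B^T\Lambda^{-1/2}=I+O_p(q^{-1/2}).$$

Next, $\Lambda^{-1/2}\tilde BB^TD=\Lambda^{-1/2}SD+\Lambda^{-1/2}NB^TD$. The first term is bounded, by (S8). By (S7), the second has mean squared Frobenius norm at most

$$(k/q)\operatorname{tr}(DSD)\le C(q^{-1}+n^{-1}).$$

Substitution in $\Gamma'=B\tilde B^T(\tilde B\tilde B^T)^{-1}\tilde BB^T$ gives $\|D(\Gamma'-\Gamma)D\|=o_p(1)$. ∎

*Compression.* By Hoeffding's inequality, with probability $1-O(n^{-3})$ every fold satisfies

$$\frac mn\sum_{i\in\text{fold}}h_ih_i^T=\Sigma_++O(n^{-1/4}).\tag{S9}$$

Fix such a partition. A quantity attached to a fold is regarded as an array in $i$ that is constant on the fold.

For one fold, let $Z_1$ and $Y_{\rm out}$ contain the rows of $Z$ and $Y$ outside it, and let $Z_2$ contain the corresponding rows of $\bar Z$, centred. The columns of $Q$ span the row space of

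$$(Z_2^TZ_1)^{-1}Z_2^TY_{\rm out}=B+N .$$

Given $A$, the columns of $N$ are independent centred Gaussian vectors with covariance $(Z_2^TZ_1)^{-1}Z_2^TZ_2(Z_1^TZ_2)^{-1}\simeq(n\Sigma)^{-1}$. Thus Lemma 2 applies conditionally on $A$. Within the fold,

$$y_i=G_+h_i+\nu_i,\qquad G_+=(Q^T\gamma,G),\qquad G=Q^TB^T,\qquad G^TG=\Gamma',$$

and the $\nu_i$ are independent standard normal vectors given $(A,Y_{\rm out})$. Put $V_i'=\{F_i+\operatorname{diag}(0,\Gamma')\}^{-1}$. By Lemma 2,

$$d\|V_i'-V_i\|\ \text{ is bounded and }o_2(1).\tag{S10}$$

*Regression within a fold.* In this paragraph all matrices are restricted to the rows of the fold, and $\dagger$ denotes the pseudoinverse. We have $\hat G_+=G_+T+\Upsilon$, where $T^T=\bar H^\dagger H$, $\Upsilon^T=\bar H^\dagger\nu$ and $\mathbb E\|\Upsilon\|^4\le C(m/n)^2$. The first row of $T$ is $(1,0)$, and $\|T-I\|\le Cm^{1/2}\delta$. More precisely,

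$$\|T-I\|\le C(m/n)\|H^T\zeta\|_F+C(m/n)^{1/2}\|\bar X-X-\zeta\|_F+Cm\delta^2=o_2(d^{-1/2}),$$

by (S1) and Lemma 1.

Define $h_i'=T^{-1}h_i=(1,z_i')$ and $x_i'=(a_i,z_i')$. Then

$$x_i'=x_i+o_2(d^{-1/2}),\qquad y_i=\hat G_+h_i'+\nu_i-\Upsilon h_i'.$$

The error in the regressors has been absorbed into $x_i'$, with no factor depending on $\|G\|$.

*The least squares step.* Let

$$\hat D_i=\begin{pmatrix}\tilde F_i^{1/2}\\(0,\hat G)\end{pmatrix},\qquad D_i=\begin{pmatrix}F_i^{1/2}\\(0,G)\end{pmatrix},\qquad \omega_i=\begin{pmatrix}F_i^{-1/2}s_i\\ \nu_i\end{pmatrix}.$$

Then $\hat x_i-x_i'=\hat D_i^\dagger\hat\omega_i$, where $\hat\omega_i$ stacks $\tilde F_i^{1/2}(\bar x_i-x_i')$ and $\nu_i-\Upsilon h_i'$. By Lemma 1 and (P), $\hat\omega_i=\omega_i+o_2(1)$. Also $\mathbb E\|\omega_i\|^4\le C$.

For matrices of full column rank, the bounds of Wedin (1973) give

$$\|D'^\dagger-D^\dagger\|\le2\|D'^\dagger\|\|D^\dagger\|\|D'-D\|,\qquad \|D'D'^\dagger-DD^\dagger\|\le\|D^\dagger\|\|D'-D\|.$$

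Apply them to $D=D_i$ and $D'=\hat D_i\operatorname{diag}\{1,(T^z)^{-1}\}$. Both have least singular value at least $cd^{1/2}$. Since $\hat G$ is $GT^z$ plus a submatrix of $\Upsilon$,

$$\|D'-D\|\le Cd^{1/2}(\|T-I\|+\|\tilde F_i-F_i\|/d)+C\|\Upsilon\|.$$

It follows that $d^{1/2}\|\hat D_i^\dagger-D_i^\dagger\|$ and $\|\hat D_i\hat D_i^\dagger-D_iD_i^\dagger\|$ are bounded and $o_2(1)$. Put $e_i=D_i^\dagger\omega_i=V_i'\{s_i+(0,G)^T\nu_i\}$. Rule (P) and the identity $\hat G_+\hat h_i-G_+h_i=\hat G(\hat z_i-z_i')+\Upsilon h_i'$ give

$$\hat x_i-x_i=e_i+o_2(d^{-1/2}),\qquad \hat G_+\hat h_i-G_+h_i=Ge_i^z+o_2(1).\tag{S11}$$

*The risks.* Given $(A,Y_{\rm out})$, the conditional means of $e_ie_i^T$ and $\|Ge_i^z\|^2$ are

$$V_i'+V_i'(s_is_i^T-F_i)V_i',\qquad \operatorname{tr}\big[(I-F_iV_i')\{I+(s_is_i^T-F_i)V_i'\}\big].$$

By (S1), (S10) and Cauchy–Schwarz, replacing $V_i'$ by $V_i$ changes their average expectations by $o(1/d)$ and $o(1)$. Since $\operatorname{tr}(I-F_iV_i)=\operatorname{tr}(\Gamma V_i^z)$,

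$$\sum_i\mathbb Ee_ie_i^T=\sum_iV_i+o(n/d),\qquad \sum_i\mathbb E\|Ge_i^z\|^2=\sum_i\operatorname{tr}(\Gamma V_i^z)+o(n).\tag{S12}$$

We check (S5). By (P), $\Delta_i=V_is_i+V_i'(0,G)^T\nu_i+o_2(d^{-1/2})$. The first term contributes $O(n/d)$ to $\mathbb E\|H^T\Delta\|_F^2$, by (S1). The second contributes $O(mn/d)$, because $\|V_i'(0,G)^T\|\le Cd^{-1/2}$ and the $\nu_i$ are conditionally independent within each fold. The remainder contributes $o(n^2/d)$. Furthermore,

$$\|\Delta_i\|\le C\{\|\bar x_i-x_i\|+m^{1/2}\delta+d^{-1/2}(\|\nu_i\|+\|\Upsilon\|)\},$$

so $\mathbb E\|\Delta\|_F^4\le Cn^2m^2\delta^4=o(n^2/d)$. Now (S6), (S11) and (S12) prove (6) for $\ell_A$ and $\ell_Z$.

For $\ell_Y$, split each row error into its components in and orthogonal to the span of $Q$. The first components are covered by (S11)–(S12). The second are $(I-QQ^T)(\hat\gamma-\gamma-B^Tz_i)$, and their squared norms sum to at most

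$$n\|\hat\gamma-\gamma\|^2+\sum_iz_i^T(S-\Gamma')z_i+2\|\hat\gamma-\gamma\|\sum_{\text{folds}}\{\operatorname{tr}(S-\Gamma')\}^{1/2}\Big\|\sum_{i\in\text{fold}}z_i\Big\|.$$

Here $\hat\gamma-\gamma\sim N(0,I/n)$. By Lemma 2, (S7) and (S9), the three expectations are at most $q$, $n\operatorname{tr}\{\Sigma(S-\Gamma)\}+o(q)$ and $o(q)$. This proves (6). ∎

### C. *Upper bound in Theorem* 2

Suppose that $\hat u$ minimizes $\Phi$ on a convex set containing a ball of fixed radius about $u$, and that the Hessian is at least $cI$ and $C$-Lipschitz on this set. With $g=-\nabla\Phi(u)$,

$$\|\hat u-u\|\le C\|g\|,\qquad \|\hat u-u-\{\nabla^2\Phi(u)\}^{-1}g\|\le C\|g\|\min(1,\|g\|).\tag{S13}$$

The first bound is strong convexity. It makes $\hat u$ interior when $g$ is small, and Taylor expansion then gives the second.

*Loadings.* The projection in Step 1 moves $\bar z_i$ by at most $\|\bar z_i-z_i\|$, and only if that distance exceeds a constant. By (P), $z_i^\circ=z_i+\zeta_i^z+o_2(d^{-1/2})$. Put $t_j=\sum_i\xi_{ij}h_i$. After division by $n$, the objective in Step 2 has Hessian $F_j^Y/n+O(\delta)$ at $\beta_j$, and negative gradient

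$$\frac{t_j}n+\frac1n\sum_i\xi_{ij}(h_i^\circ-h_i)-\frac1n\sum_iw_{ij}h_ib_j^T(z_i^\circ-z_i)+O(\delta^2).$$

The second term has mean square $O(\delta^2/n)$, since $A$ and $Y$ are independent. The third is $O(\delta)$, and is $o_2(d^{-1/2})$ by (S1). The $\xi_{ij}$ have bounded moments of every order, so (S13) and (P) give

$$\hat\beta_j-\beta_j=(F_j^Y)^{-1}t_j+o_2(d^{-1/2}),\qquad \mathbb E\|\hat\beta_j-\beta_j\|^6\le C\delta^6.\tag{S14}$$

In particular, $\sum_j\|\hat\beta_j-\beta_j\|^2\le q\delta$ outside an event of probability $O(\delta^3)=o(1/d)$. That event does not affect an $o_2(d^{-1/2})$ expansion of the bounded vectors $\hat z_i$. Off it, $\hat B\hat B^T\succeq cqI$.

*Positions.* Minimize first over $a$ in Step 3. Then $\hat a_i-\bar a_i$ is a linear function of $\hat z_i-\bar z_i$ with bounded coefficients, and $\tilde F_i$ is replaced by its Schur complement $\tilde F_i^{\rm s}$. After division by $d+q$, the remaining objective satisfies the conditions for (S13). Its Hessian at $z_i$ is $(F_i^{\rm s}+\Gamma_i)/(d+q)+o_2(1)$. Before division, its negative gradient at $z_i$ is

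$$\tilde F_i^{\rm s}(\bar z_i-z_i)+\sum_j\xi_{ij}b_j+\sum_j\xi_{ij}(\hat b_j-b_j)-\sum_jw_{ij}b_jh_i^T(\hat\beta_j-\beta_j)+O\Big(\sum_j\|\hat\beta_j-\beta_j\|^2\Big).$$

The last three terms are $o_2\{(d+q)d^{-1/2}\}$. For the last two this follows from (S14), since the independent $t_j$ contribute a mean square of $O(q/n)$. For the remaining one, use $\mathbb E\|\xi\|^4\le\mathbb E\operatorname{tr}\{(\xi\xi^T)^2\}\le Cnq(n+q)$ to obtain

$$\frac{\mathbb E\|\xi(\hat B-B)^T\|_F^2}{n(d+q)^2}\le\frac{C\{nq(n+q)\}^{1/2}q\delta^2}{n(d+q)^2}\le C\delta^2d^{-1/2}=o(1/d).$$

Now (S13), (P) and block inversion give

$$\hat x_i-x_i=e_i+o_2(d^{-1/2}),\qquad e_i=V_i\Big\{s_i+\Big(0,\sum_j\xi_{ij}b_j\Big)\Big\},\qquad \mathbb Ee_ie_i^T=V_i+o(1/d).$$

By (S1) and independence of the $\xi_{ij}$, $\mathbb E\|H^T\Delta\|_F^2=o(n^2/d)$. By boundedness and (P), $\|\hat z_i-z_i\|^2$ and $\|\hat\beta_j-\beta_j\|^2$ are $o_2(d^{-1/2})$. Thus (S5) holds, and (S6) proves the claims for $\ell_A$ and $\ell_Z$.

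Finally,

$$\hat\Theta^Y_{ij}-\Theta^Y_{ij}=h_i^T(F_j^Y)^{-1}t_j+b_j^Te_i^z+o_2(d^{-1/2}).$$

The two leading terms share only $\xi_{ij}$, so their covariance is $O\{1/(nd)\}$. Their variances sum over $(i,j)$ to $R_Y+o(nq/d)$, and $R_Y=O(nq/d)$. This proves (6). ∎

### D. *Lower bounds*

Write $X^0,H^0,Z^0,\beta_j^0,\Theta^0$ for the centre of $\mathcal N$. In this section $\Sigma,S,\Gamma,\Gamma_i,F_i,F_j^Y,V_i$ and $R_\bullet$ refer to the centre. We use the van Trees inequality (Gill & Levit, 1995): for a regular model with information $\mathcal J$, and a smooth compactly supported prior with information $\mathcal J_0$, the mean posterior covariance is at least $(\mathcal J_0+\mathbb E\mathcal J)^{-1}$.

Let $X=X^0+U$. The rows $u_i$ are independent, each equal to $c\epsilon$ times a draw from a fixed smooth symmetric density on the unit ball with finite information. The prior information of $u_i$ is $O(\epsilon^{-2})=o(d)$. Recentring by (S2) moves each $x_i$ by $O(c\epsilon)$, changes $\gamma_j$ by $O(c\epsilon\|b_j\|)$, and preserves $\Theta$ and $B$. For small $c$, the recentred positions thus satisfy the condition in $\mathcal N$.

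For each of the priors on $(\gamma,B)$ below, we shall find $\sigma$-fields $\mathcal G_i$ such that

$$\mathbb E\{\operatorname{cov}(u_i\mid\mathcal G_i,A,Y)\mid\mathcal G_i\}\succeq\{1-o(1)\}V_i\tag{S15}$$

with probability tending to one, uniformly in $i$.

**LEMMA 3.** *If (S15) holds, the Bayes risks for $\ell_A$ and $\ell_Z$ are at least $R_A-o(\tau_A)$ and $R_Z-o(\tau_Z)$.*

*Proof.* Let $\Pi$ project onto the columns of $H^0$. Then $\mathbb E\|\Pi U\|_F^2\le C\epsilon^2$ and $\|U\|_F\le n^{1/2}\epsilon$.

We may take $\hat\Theta^A$ symmetric. Define $\phi(\theta)=(I-\Pi)(\theta-\Theta^{0A})H^0(n\Sigma_+)^{-1}$. Then

$$\ell_A\ge2\|(I-\Pi)(\hat\Theta^A-\Theta^A)\Pi\|_F^2=2n\|\{\phi(\hat\Theta^A)-\phi(\Theta^A)\}\Sigma_+^{1/2}\|_F^2 .$$

Since $\Theta^A-\Theta^{0A}=U(H^0)^T+H^0U^T+U^z(U^z)^T$, we have $\|\phi(\Theta^A)-U\|_F\le C\|\Pi U\|_F$. Regard $\phi(\hat\Theta^A)$ as an estimator of $U$. Then (S15) and Minkowski's inequality give the first claim, because $\epsilon^2=o(n/d)$.

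For the second, write $\hat ZO_1=Z^0+JU^z+D$, with $O_1$ orthogonal and $\|D\|_F^2=\ell_Z$. Let $O_2$ be the orthogonal matrix maximizing $\operatorname{tr}(O^T\hat Z^TZ^0)$, which is a function of the data, and put $L=O_1^TO_2$. Comparing $O_2$ with $O_1$ gives

$$cn\|L-I\|_F^2\le n\operatorname{tr}\{(I-L)\Sigma\}\le\|L-I\|_F\,\|(JU^z+D)^TZ^0\|_F .$$

Thus $n^{1/2}\|L-I\|_F\le C(\|D\|_F+\|\Pi U\|_F)$. Since $(I-\Pi)\hat ZO_2=(I-\Pi)(U^z+D)L$,

$$\|(I-\Pi)\hat ZO_2-U^z\|_F\le(1+C\epsilon)(\ell_Z^{1/2}+\|\Pi U\|_F).$$

Apply (S15) once more. ∎

*Theorem* 1 *when $q\le n^{1/2}$.* Keep $\gamma$ and $B$ at their central values, and let $\mathcal G_i$ be generated by the $x_l$ with $l\ne i$. The network information for $x_i$ is $\simeq F_i$. The information for $z_i$ in $Y_i$ is $S$, and $\Gamma\preceq S\preceq\Gamma+o(1)I$. The van Trees inequality gives (S15), and hence a Bayes risk for $\ell_Y$ of at least $\{1-o(1)\}\sum_i\operatorname{tr}(\Gamma V_i^z)$. The other terms of (5) total at most $(k+1)q=o(n)$.

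*Theorem* 1 *when $q>n^{1/2}$.* Independently of $U$, draw the $\beta_j$ independently from $N(0,\Psi)$, where $\Psi=\operatorname{diag}(1,S/q)$.

We first check that this prior concentrates on $\mathcal N$. Work on the range of $S$, in an eigenbasis with decreasing eigenvalues. Then $BB^T=S^{1/2}LL^TS^{1/2}$, where $L$ is the lower Cholesky factor of a Wishart matrix with $q$ degrees of freedom and mean $I$. Since $q\epsilon^2\ge q^{1/5}$, we have $\|L-I\|_F\le\epsilon$ outside an event of probability $C\exp(-cq^{1/5})$. The matrix $T=S^{1/2}LS^{-1/2}$ satisfies $BB^T=TST^T$, and triangularity gives $\|T-I\|_F\le\|L-I\|_F$. Any estimator can be truncated as in Section 2.2 at a cost of $o(1)$ in risk, after which its risk is everywhere $O(n^2+nq)$. Its maximum risk on $\mathcal N$ is therefore at least the Bayes risk minus $o(1)$.

Let $\mathcal G_i$ be generated by $(x_l,Y_l)$ for $l\ne i$ and by the edges not incident to $i$. It is independent of $x_i$. Put $\Lambda_i=\sum_{l\ne i}h_lh_l^T\simeq n\Sigma_+$. Given $\mathcal G_i$, the $\beta_j$ are independent Gaussian vectors with means $\beta_j^-=(\gamma_j^-,b_j^-)$ and covariance

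$$W_i=\Psi-\Gamma(\Psi,\Lambda_i^{-1})\preceq\Lambda_i^{-1}.$$

Given the positions, the $\beta_j^-$ are independent $N(0,\Psi-W_i)$ vectors. By (S8), $q(\Psi-W_i)^z\simeq\Gamma$. As $q\to\infty$, it follows that $S_i^-=\sum_jb_j^-(b_j^-)^T\simeq\Gamma$ with probability tending to one.

Given $\mathcal G_i$ and $x_i$, the vector $Y_i$ is independent of the edges at $i$, and

$$Y_i\sim N\{\theta_i^-,(1+\kappa_i)I\},\qquad \theta_{ij}^-=h_i^T\beta_j^-,\qquad \kappa_i=h_i^TW_ih_i\le C/n .$$

Its information for $z_i$ is

$$\frac{S_i^-}{1+\kappa_i}+\frac{2q\,(W_ih_ih_i^TW_i)^z}{(1+\kappa_i)^2}.$$

We have $h_ih_i^T\preceq(C/n)\Lambda_i$ and $W_i\Lambda_iW_i\preceq\Psi-W_i$. To see the latter, diagonalize $\Lambda_i^{1/2}\Psi\Lambda_i^{1/2}$; for an eigenvalue $\psi$ it reads $\psi^2/(1+\psi)^2\le\psi^2/(1+\psi)$. The information is therefore at most $S_i^-+C\Gamma/n$. The conditional van Trees inequality now gives (S15).

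It remains to bound $\ell_Y$. Let $\theta_i^+$ be the conditional mean of row $i$ of $\Theta^Y$ given $(X,A,Y)$, and let $W=\Psi-\Gamma\{\Psi,(H^TH)^{-1}\}$. For any estimator with rows $\hat\theta_i$,

$$\mathbb E\ell_Y=q\,\mathbb E\operatorname{tr}(H^THW)+\sum_i\mathbb E\|\hat\theta_i-\theta_i^+\|^2 .$$

By (S8), the first term is $\{1+o(1)\}[q+n\operatorname{tr}\{\Sigma(S-\Gamma)\}]$. Gaussian updating gives $\theta_i^+-\theta_i^-=\kappa_i(Y_i-\theta_i^-)/(1+\kappa_i)$, so $\sum_i\mathbb E\|\theta_i^+-\theta_i^-\|^2\le Cq/n$. The vector $\theta_i^-$ is affine in $z_i$ with $\mathcal G_i$-measurable coefficients. Hence (S15) and $S_i^-\simeq\Gamma$ give

$$\sum_i\mathbb E\|\hat\theta_i-\theta_i^-\|^2\ge\{1-o(1)\}\sum_i\operatorname{tr}(\Gamma V_i^z).$$

The right side is at most $kn$. By Minkowski's inequality, replacing $\theta_i^-$ by $\theta_i^+$ lowers this bound by $O(q^{1/2})$. Thus $\mathbb E\ell_Y\ge R_Y-o(n+q)$.

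*Theorem* 2. Let $\beta_j=\beta_j^0+u_j'$, where the rows $u_j'$ of a matrix $U'$ are further independent copies of $u_1$. After recentring, this prior is supported on $\mathcal N$. Condition on all parameters except $x_i$, or on all except $\beta_j$. By Assumption 2, the respective information matrices are $\simeq V_i^{-1}$ and $\simeq F_j^Y$. This gives (S15), and its analogue for $u_j'$ with bound $\{1-o(1)\}(F_j^Y)^{-1}$.

With $\Pi$ as in Lemma 3,

$$\Pi(\Theta^Y-\Theta^{0Y})=H^0U'^T+\Pi U^zB,\qquad (I-\Pi)(\Theta^Y-\Theta^{0Y})=U^zB-\Pi U^zB,$$

and $\mathbb E\|\Pi U^zB\|_F^2\le Cq\epsilon^2=o(nq/d)$. Up to this error, the two orthogonal parts of $\ell_Y$ are losses for estimating $H^0U'^T$ and $U^zB$. Since $BB^T\simeq S$, their Bayes risks are at least $1-o(1)$ times the two terms of $R_Y$. Hence $\mathbb E\ell_Y\ge R_Y-o(nq/d)$.

*Conclusion.* Together with Lemma 3, these bounds give the lower inequalities in (7).

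For the reverse inequalities, apply (6) on $\mathcal N$ with $2M$ in place of $M$, and note that each $R_\bullet$ varies over $\mathcal N$ by a factor $1+o(1)$. This is immediate under Assumption 2. In the Gaussian case, put $T_+=\operatorname{diag}(1,T)$. By (S8), the values of $\Gamma$, $S-\Gamma$ and $V_i$ at a point of $\mathcal N$ are equivalent, in the sense of $\simeq$, to

$$T\Gamma T^T,\qquad T(S-\Gamma)T^T,\qquad T_+^{-T}V_iT_+^{-1}.$$

Since $T\to I$, the traces in (4) and (5) change by a factor $1+o(1)$. This proves (7).

In each case a single prior serves for both $\ell_A$ and $\ell_Y$, so their lower bounds add. Finally, $\tau_A+\tau_Y=O(R_A+R_Y)$ in Theorem 1, and also in Theorem 2 when $q=O(n)$ or $d\asymp n$. This proves (8). ∎

### E. *Proof of Proposition* 1

Let $F$ have eigenvalues of order $d$, let $D\succeq0$, and put $L=F^{-1/2}DF^{-1/2}$. Then

$$F^{-1}-(F+D)^{-1}=F^{-1/2}L(I+L)^{-1}F^{-1/2},$$

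which is positive semidefinite with trace of order $d^{-1}\min(1,\|D\|/d)$. For $R_A$, take $F=F_i$ and $D=\operatorname{diag}(0,\Gamma)$. For $R_Z$, take $F=F_i^{\rm s}$ and $D=\Gamma$, since $V_i^z=(F_i^{\rm s}+\Gamma)^{-1}$. In both cases the relative reduction has order $\min(1,\|\Gamma\|/d)$.

By Assumption 1, $\Gamma$ lies between constant multiples of $S\{S+(q/n)I\}^{-1}S$, whose norm is $\|B\|^4/(\|B\|^2+q/n)$. This is $\gtrsim d$ exactly when $\|B\|^2\gtrsim d$ and $\|B\|^4\gtrsim dq/n$. Under Assumption 2 the same argument applies with $\|\Gamma_i\|\asymp q$. ∎
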